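# The Number of Tests Needed to Learn a Sparse, Partially Observed Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

The local independences of a partially observed dynamical system can be represented by a directed mixed graph. Mogensen, Malinsky and Hansen (2018) showed how to learn its Markov equivalence class from a faithful independence oracle. We determine how far the number of tests can be reduced for sparse systems. Suppose that there are $n$ observed processes and that the separability graph has degree at most $d$, where $d\ge 11$ is known. Then the optimal worst-case number of tests is $2^{\,n-\Theta(n/d)}$, up to a factor polynomial in $n$. Only tests are counted, and no complexity assumption is used. The lower bound holds for randomized algorithms that are given the separability graph. It also applies to recovering the graph approximately, and to deciding whether one process is a direct cause of another or no cause at all. For $d\ge20$, deciding a single edge of the separability graph has a lower bound of the same form. The upper bound comes from a new algorithm that conditions on sets closed under ancestral relations it has already learned.

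## 1 INTRODUCTION

Constraint-based causal learning with latent variables is tractable for sparse models. The FCI algorithm (Spirtes et al., 2000) may use exponentially many conditional independence tests, but FCI+ needs only polynomially many when the underlying maximal ancestral graph has bounded degree (Claassen et al., 2013). For stochastic processes, conditional independence is replaced by local independence (Didelez, 2008), and partial observation leads to directed mixed graphs (DMGs) with $\mu$-separation (Mogensen and Hansen, 2020). Mogensen et al. (2018) gave a sound and complete learning algorithm for this setting. Its *separation step* finds the pairs of processes that can be separated, its *pruning step* reuses these tests, and its *potential step* examines the remaining edges. The first and last steps may both run through exponentially many conditioning sets. On the basis of a small simulation, the authors suggest that little accuracy is lost by omitting the last one.

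The closest work on whether this cost is avoidable is by Mogensen (2023). He proved that deciding Markov equivalence of DMGs is coNP-complete, also under sparsity, and argued that learning should therefore take exponentially many tests. That argument needs a complexity assumption. It also constrains running time rather than the number of tests, since a learner may ask few questions and then compute for a long time. Unconditional lower bounds are known for DAGs (Zhang et al., 2024; Franquesa Monés et al., 2026). They are exponential in the size of a clique, and so do not give exponential growth at bounded degree.

We show that, with a faithful oracle and a known degree bound $d\geq 11$, the optimal worst-case number of tests on $n\ge32$ nodes lies between

$$2^{\,n-9n/(d-1)-7}\qquad\text{and}\qquad 3n^3\,2^{\,n-n/(12(d+1))}.$$

Thus FCI+ has no counterpart for DMGs. Sparsity does give an exponential saving over testing every conditioning set, and the saving in the exponent is of order $n/d$. The lower bound applies to the potential step on its own, and a bound of the same form applies to the separation step when $d\ge20$.

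Proofs of the auxiliary lemmas are given in the supplementary material.

## 2 A HIDDEN CONDITIONING SET

Consider a process $w$ that lies between processes $l$ and $r$ in one of two ways:

$$l\leftrightarrow w\to r\qquad\text{or}\qquad l\leftrightarrow w\leftrightarrow r .$$

The first walk is blocked if we condition on $w$, and the second is blocked if we do not. Place $s$ such switches in parallel between two bidirected chains. If both chains are open, then exactly one of the $2^s$ ways of conditioning on the switches separates them.

In a sparse graph, a learner could hope to close most of each chain and examine one switch at a time. Figure 1 shows how we prevent this. A walk that starts inside a block has access to both chains, so it reveals nothing about the switches. A walk from the extra node $\sigma$ must follow a third chain through every block before it meets a switch. Opening that chain opens the other two along their whole length. The only informative test therefore involves all switches at once.

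```
σ → g_1 ↔ g_2 ↔  ...  ↔ g_m
                         ↕
    l_1 ↔ l_2 ↔  ...  ↔ l_m
    W_1   W_2    ...    W_m
    r_1 ↔ r_2 ↔  ...  ↔ r_m
```

Figure 1: Outline of the construction. Column $j$ is a block. Its nodes $g_j,l_j,r_j$ are joined by directed edges in both directions (not shown), and $W_j$ is a set of switches between $l_j$ and $r_j$.

Bidirected chains tied together by directed cycles also occur in the reduction of Mogensen (2023), where they encode a given Boolean formula. Here the encoded information must in addition be invisible to every test outside one conditioning set.

## 3 DIRECTED MIXED GRAPHS

A DMG has a node set $V$, $|V|=n$, and edges of the types $\to$ and $\leftrightarrow$. Loops, directed cycles and several edges between two nodes are allowed. An interior node of a walk is a *collider* if both adjacent edges have a head at it, and a *non-collider* otherwise. We write $\mathrm{an}(C)$ for the set of ancestors of $C$, which includes $C$. A walk is *into* $\beta$ if it is non-trivial and its last edge has a head at its final node $\beta$.

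### 3.1 $\mu$-SEPARATION

A walk is *$C$-open* if all its colliders are in $C$ and none of its non-colliders is. We write $\alpha\leadsto_C\beta$, and say that $\alpha$ *reaches* $\beta$ given $C$, if $\alpha\notin C$ and there is a $C$-open walk from $\alpha$ into $\beta$. Otherwise we write $\alpha\perp_\mu\beta\mid C$. For sets, $A\perp_\mu B\mid C$ means that this holds for all $\alpha\in A$ and $\beta\in B$. We say that $\beta$ is *inseparable* from $\alpha$ if $\alpha\leadsto_C\beta$ for every $C\subseteq V\setminus\{\alpha\}$.

Lemma 1 shows that this agrees with the usual definition, which allows colliders in $\mathrm{an}(C)$. Lemmas 1–3 are variants of standard facts (Tian et al., 1998; Mogensen and Hansen, 2020).

**Lemma 1.** Let $\alpha\notin C$. Then $\alpha\leadsto_C\beta$ if and only if some walk from $\alpha$ into $\beta$ has no non-collider in $C$ and all its colliders in $\mathrm{an}(C\cup\{\alpha,\beta\})$.

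**Lemma 2.** Let $\alpha\notin C$ and $\alpha\perp_\mu\beta\mid C$.

(a) If $C\subseteq C'\subseteq \mathrm{an}(C\cup\{\alpha,\beta\})\setminus\{\alpha\}$, then $\alpha\perp_\mu\beta\mid C'$.

(b) For every $Y\subseteq V$, we have $\alpha\perp_\mu\beta\mid C\cap\mathrm{an}(Y\cup\{\alpha,\beta\})$.

**Lemma 3.** If $\alpha\in\mathrm{an}(\beta)$ and $\beta$ is separable from $\alpha$, then $\alpha\perp_\mu\beta\mid Z$ for a set $Z\not\ni\alpha$ such that $\beta$ is inseparable from every node in $Z$.

**Lemma 4.** Let $c\in C$, and assume that $\alpha\leadsto_C c$, $\;c\leadsto_{C\setminus\{c\}}\beta$ and $\alpha\perp_\mu\beta\mid C$. Then there is a non-trivial directed path from $c$ to some $y\in C\cup\{\beta\}$ with no interior node in $C$. Moreover, $\alpha\perp_\mu z\mid C$ for every node $z\neq c$ on this path.

### 3.2 SPARSITY AND LEARNING

Two DMGs are *Markov equivalent* if they have the same $\mu$-separations. Each equivalence class has a *maximal graph* containing all its members (Mogensen and Hansen, 2020). The *directed mixed equivalence graph* (DMEG) is this graph, with an edge marked *solid* if it belongs to every member. The *separability graph* contains $\alpha\to\beta$ when $\beta$ is inseparable from $\alpha$, and $\alpha\leftrightarrow\beta$ when this holds in both directions. It contains the maximal graph.

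**Definition 5.** A DMG is *$d$-sparse* if every node is adjacent to at most $d$ other nodes in its separability graph.

In a maximal ancestral graph, adjacency and inseparability coincide, so this is the assumption made for FCI+.

As in Mogensen et al. (2018), the learner has an oracle that is faithful to an unknown DMG. A *test* asks whether $A\perp_\mu B\mid C$.

**Definition 6.** $Q(n,d)$ is the least worst-case number of tests of a deterministic algorithm that returns the DMEG of every $d$-sparse DMG on $n$ nodes. The algorithm knows $d$, may be adaptive, and may compute without restriction.

**Theorem 7.** For $d\ge11$ and $n\ge32$,

$$2^{\,n-9n/(d-1)-7}\;\le\; Q(n,d)\;\le\; 3n^3\,2^{\,n-n/(12(d+1))}.$$

The two bounds are proved in Sections 4 and 5.

## 4 LOWER BOUNDS

### 4.1 THE CONSTRUCTION

Given $n\ge32$ and an integer $b\ge4$, let

$$m=\max\{2,\lceil (n-1)/b\rceil\},\qquad s=n-1-3m .$$

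Then $s\ge n-3n/b-7\ge1$. The nodes are $\sigma$ and disjoint *blocks* $B_j=T_j\cup W_j$, $j=1,\dots,m$. Here $T_j=\{g_j,l_j,r_j\}$ is the *core*, $|B_j|\le b$, and $W=\bigcup_jW_j$ has $s$ elements. All our graphs have the following edges:

- a directed loop at each node, and all directed edges within each $T_j$;
- the chains $g_j\leftrightarrow g_{j+1}$, $\;l_j\leftrightarrow l_{j+1}$ and $r_j\leftrightarrow r_{j+1}$ for $j<m$;
- $\sigma\to g_1$ and $g_m\leftrightarrow l_m$;
- $l_j\to w$ and $l_j\leftrightarrow w$ for $w\in W_j$.

For $x\in\{0,1\}^W$, the graph $\mathcal G_x$ also has the following *switch edges* for each $w\in W_j$:

- if $x_w=1$, the edges $w\to r_j$ and $w\to w'$ for all $w'\in W_j\setminus\{w\}$;
- if $x_w=0$, the edge $w\leftrightarrow r_j$.

Let $\mathcal G_*$ be the union of all the $\mathcal G_x$, and let

$$C_x=T_1\cup\dots\cup T_m\cup\{w\in W: x_w=1\}.$$

This is the *basic version*. In the *extended version*, used only in Section 4.3, every graph also has the edge $g_1\to\sigma$ and, for $j\le m-2$, directed edges from $g_{j+2}$ to all three nodes of $T_j$.

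We compute separations by a form of the Bayes-ball rules (Shachter, 1998).

**Lemma 8.** Consider a DMG with a directed loop at every node. Let $\gamma\notin C$ and $A=\mathrm{an}(C\cup\{\gamma\})$. Then $R=\{\beta:\gamma\leadsto_C\beta\}$ is the least set that contains $\gamma$ and is closed under these rules:

(R1) if $v\in R\setminus C$ and $v\to v'$, then $v'\in R$;

(R2) if $v\in R\cap A$ and $v\leftrightarrow v'$, then $v'\in R$;

(R3) if $v\in R\cap A$, $\;v\leftarrow v'$ and $v'\notin C$, then $v'\in R$.

**Proposition 9.** In either version, $\mathcal G_x$ and $\mathcal G_*$ disagree on the statement $\gamma\perp_\mu\beta\mid C$ if and only if

$$\gamma=\sigma,\qquad C=C_x,\qquad \beta\in\{r_1,\dots,r_m\}.$$

Given $C_x$, the node $\sigma$ reaches all nodes in $\mathcal G_*$, and all nodes except $r_1,\dots,r_m$ in $\mathcal G_x$.

*Proof.* First let $\gamma=\sigma$ and $C=C_x$. In both graphs the rules produce the $g$-chain, the $l$-chain and $W$. The nodes outside $C$ are $\sigma$ and the $w$ with $x_w=0$. In $\mathcal G_x$ such a $w$ has no child but itself, so $w\notin A$. Hence $V\setminus\{r_1,\dots,r_m\}$ is closed under the rules. In $\mathcal G_*$, any $w\in W_j$ produces $r_j$, by (R1) if $w\notin C$ and by (R2) if $w\in C$. Then (R2) produces the whole $r$-chain.

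Now let $\gamma\notin C$ and $(\gamma,C)\neq(\sigma,C_x)$, and let $R$ and $A$ refer to $\mathcal G_x$. Put $U_j=W_j\cup\{l_j,r_j\}$. All neighbors of $W_j$ are in $U_j$, and $l_j$ is a parent of every node in $U_j$. A directed path that starts outside $W$ can therefore be rerouted to avoid switch edges. So, outside $W$, the set $A$ is the same in both graphs. Any application of a rule that is available in $\mathcal G_*$ but not in $\mathcal G_x$ thus leads from a node of some $U_j$ to a node of the same $U_j$. Since $\mathcal G_x\subseteq\mathcal G_*$, it suffices to prove that

$$R\cap U_j\neq\emptyset\quad\Rightarrow\quad U_j\subseteq R. \tag{1}$$

Call $j$ *active* if $T_j\subseteq A$. Every node of $T_j$ is an ancestor of all of $B_j$, so an inactive block is disjoint from $A$. Such a block can only be entered at a core node, after which (R1) produces the whole block. This proves (1) for inactive $j$.

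Suppose that (1) fails for an active $j$. Let $I$ be the maximal interval of active indices containing $j$, and write $B_I$ and $U_I$ for the unions over $I$. If $l_i,r_i\in R$ for some $i\in I$, then (R2) gives $U_I\subseteq R$. So this never happens, which has two consequences.

(i) No core node in $R\setminus C$ is a parent of an $l_i$ with $i\in I$, since it would also be a parent of $r_i$. In particular, $T_i\cap R\subseteq C$ for $i\in I$.

(ii) $\gamma\notin B_I$. For core nodes this follows from (i). If $\gamma\in W_i$, then $\gamma\in A\setminus C$, so it produces $l_i$ by (R2) and $r_i$ through its switch edge.

Consider the first node of $B_I$ that the rules produce. It does not come from (R2), because the blocks bordering $I$ are disjoint from $A$. It does not come from (R3), by (i) and because only core nodes have children outside their block. By (i), the only remaining possibility is (R1) along $\sigma\to g_1$. Hence $1\in I$. As $g_1$ is the only other node adjacent to $\sigma$, we also get $\gamma=\sigma$.

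Now (R2) gives $g_i\in R$ for all $i\in I$, and (R3) with (i) gives $T_i\subseteq C$ for all $i\in I$. Consider next the first node of $U_I$ that is produced. Rule (R1) is excluded by (i), and (R3) is excluded because $l_i,r_i\in C$. So it comes from (R2) along $g_m\leftrightarrow l_m$.

It follows that $I=\{1,\dots,m\}$, that $C$ contains all cores, and that $R$ contains the $l$-chain and $W$. Since $C\neq C_x$, some $w\in W_i$ has either $x_w=1$ and $w\notin C$, or $x_w=0$ and $w\in C$. Then (R1) or (R2) gives $r_i\in R$. As $l_i\in R$ too, this is a contradiction. □

### 4.2 THE POTENTIAL STEP

The hidden vector $x$ does not affect the separability graph, but it has a causal meaning that the independence model identifies.

**Lemma 10.** In the basic version, $\mathcal G_*$ and all the $\mathcal G_x$ are $(3b-1)$-sparse and have the same separability graph. Let $w\in W_j$, and let $\mathcal H$ be Markov equivalent to $\mathcal G_x$.

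(a) If $x_w=1$, then $w\to r_j$ is in $\mathcal H$.

(b) If $x_w=0$, then $w\notin\mathrm{an}_{\mathcal H}(C_x)$.

**Theorem 11.** Let $d\ge11$ and $n\ge32$, and take the basic version with $b=\lfloor(d+1)/3\rfloor$. The graphs are then $d$-sparse, and $s\ge n-9n/(d-1)-7$. We have $Q(n,d)\ge2^s$.

Furthermore, let the true graph be $\mathcal G_x$ with $x$ uniformly distributed. Consider a randomized algorithm that is given the separability graph and all statements with fewer than $3m$ conditioning nodes. Suppose that it makes at most $\varepsilon2^s$ tests, where $\varepsilon\le1/4$.

(a) It returns the DMEG with probability at most $\varepsilon+2^{-s}$.

(b) Fix $w\in W_j$. The DMEG has either a solid edge $w\to r_j$ or no directed path from $w$ to $r_j$. The algorithm decides which with probability at most $1/2+\varepsilon$.

(c) If it returns a DMG, then in expectation this differs from the maximal graph in at least $(1/4-\varepsilon)s^2/m$ edges.

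*Proof.* Sparsity follows from Lemma 10, and the bound on $s$ from $b\ge(d-1)/3$. We use the standard argument for a hidden point (Angluin, 1988). By Proposition 9, a test distinguishes $\mathcal G_x$ from $\mathcal G_*$ only if its conditioning set is $C_x$. These graphs have different DMEGs. A correct deterministic algorithm must therefore use all $2^s$ sets $C_x$ when the truth is $\mathcal G_*$.

The information given to the randomized algorithm is the same for all the graphs. Fix its random choices and run it on $\mathcal G_*$, stopping it if it would exceed its budget. Call the result the *default output*. For all but a fraction $\varepsilon$ of the $x$, the algorithm also returns the default output on $\mathcal G_x$.

The default output is the correct DMEG for at most one $x$, which gives (a). By Lemma 10, the alternatives in (b) correspond to $x_w=1$ and $x_w=0$, so the default output is right for at most half of the $x$.

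For (c), take $w\in W_j$ and $u\in(W_j\setminus\{w\})\cup\{r_j\}$. The event $u\in C_x$ has probability at least $1/2$ and is independent of $x_w$. On this event, $w\to u$ is in the maximal graph exactly when $x_w=1$, by the construction and Lemma 10(b). The default output is thus wrong about this edge with probability at least $1/4$, and the algorithm with probability at least $1/4-\varepsilon$. There are $\sum_j|W_j|^2\ge s^2/m$ such pairs. □

For $11\le d\le n$ and large $n$, the quantity $s^2/m$ is of order $nd$, and the separability graph has only $O(nd)$ edges. Returning the separability graph unchanged is therefore within a constant factor of the best worst-case error attainable with $2^s/8$ tests. Without a sparsity assumption we may take $m=2$. Exact learning then needs $2^{n-7}$ tests, and a constant fraction of that budget still leaves order $n^2$ errors.

### 4.3 THE SEPARATION STEP

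FCI+ achieves its bound by finding separating sets efficiently. For DMGs, this part of the problem is hard as well.

**Theorem 12.** Let $d\ge20$ and $n\ge32$. Suppose that a randomized algorithm decides whether a given node is separable from another, and is correct with probability at least $2/3$ on every $d$-sparse DMG. Then it makes at least $\frac13\,2^{\,n-15n/(d-4)-7}$ tests in the worst case.

*Proof.* Take the extended version with $b=\lfloor d/5\rfloor$, so that $s\ge n-15n/(d-4)-7$. We first show that $\mathcal G_*$ is $5b$-sparse, which implies the same for its subgraphs $\mathcal G_x$.

Count $\sigma$ as part of block 1. The ancestors of a node in block $i$ lie in blocks $i,i+2,i+4,\dots$. Let $\beta$ in block $j$ be inseparable from $\gamma$ in block $i$. Take a shortest open walk from $\gamma$ into $\beta$ given $\mathrm{an}(\{\gamma,\beta\})\setminus\{\gamma\}$. All its nodes are in $\mathrm{an}(\{\gamma,\beta\})$, and $\gamma$ is not an interior node, so all interior nodes are colliders. Its first edge therefore leads to a block with index between $i-2$ and $i+1$. All later edges are bidirected and change the index by at most one.

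If $|i-j|\ge3$, the walk visits two consecutive blocks with indices below $\max(i,j)$. But the blocks below $\max(i,j)$ that meet $\mathrm{an}(\{\gamma,\beta\})$ all have indices of the same parity. Hence $|i-j|\le2$, which proves sparsity.

In $\mathcal G_*$, every node is an ancestor of $\sigma$ or of $r_2$. For $w\in W_j$, all interior nodes of the walk

$$\sigma\to g_1\leftrightarrow\cdots\leftrightarrow g_m\leftrightarrow l_m\leftrightarrow\cdots\leftrightarrow l_j\leftrightarrow w\leftrightarrow r_j\leftrightarrow\cdots\leftrightarrow r_2$$

are colliders. So $r_2$ is inseparable from $\sigma$ by Lemma 1. In $\mathcal G_x$, it is separated from $\sigma$ by $C_x$.

An algorithm making $q$ tests answers "inseparable" on $\mathcal G_*$ with probability at least $2/3$. By Proposition 9, it gives the same answer on a random $\mathcal G_x$ with probability at least $2/3-q2^{-s}$. This must be at most $1/3$, so $q\ge2^s/3$. □

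## 5 A LEARNING ALGORITHM

In the construction, each block spends three nodes on carrying the chains, and these hold no hidden information. We now show that every $d$-sparse graph has an overhead of this kind and that a learner can exploit it.

### 5.1 KNOWN ANCESTORS

Let $\mathcal V$ be a non-empty family of $d$-sparse DMGs that agree on all statements with fewer than $k$ conditioning nodes. Define

$$\mathrm{cl}(Y)=\bigcap_{\mathcal G\in\mathcal V}\mathrm{an}_{\mathcal G}(Y).$$

This map is monotone and idempotent, and $Y\subseteq\mathrm{cl}(Y)$. A set $D$ is *closed* if $\mathrm{cl}(D)=D$. Closing a set under learned ancestral relations is also the idea behind the hierarchies of FCI+ (Claassen et al., 2013).

**Definition 13.** The *excess* $e(D)$ of a closed set $D$ is the largest size of a set $E\subseteq D$ with $\mathrm{cl}(D\setminus E)=D$.

**Lemma 14.** At most $2^{n-t}$ closed sets have excess at least $t$.

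*Proof.* All $2^{|E|}$ sets between $D\setminus E$ and $D$ have closure $D$. Each subset of $V$ has only one closure. □

**Lemma 15.** Let $Y\subseteq Z$, $\;\alpha\notin Z$ and $|Z|<k$. Suppose that, in some member of $\mathcal V$, the set $Z$ is inclusion-minimal among the sets that contain $Y$ and separate $\beta$ from $\alpha$. Then $Z\subseteq\mathrm{cl}(Y\cup\{\alpha,\beta\})$.

*Proof.* The hypothesis only involves conditioning on subsets of $Z$, so it holds in every member. In each member, Lemma 2(b) and minimality give $Z\subseteq\mathrm{an}(Y\cup\{\alpha,\beta\})$. □

The next result is the main step. Lemma 14 and the random ordering at the end of its proof follow the idea of the satisfiability coding lemma of Paturi et al. (1999).

**Proposition 16.** Suppose that two members of $\mathcal V$ disagree on a statement $\alpha'\perp_\mu\beta'\mid C$ with $|C|=k$. Then they disagree on a statement $\alpha\perp_\mu\beta\mid D\setminus\{\alpha\}$, where $D$ is closed, $\alpha\in D$, and

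$$4e(D)+3\ge k/(d+1).$$

*Proof.* Among all pairs on which the two graphs disagree given $C$, and all $C$-open walks that witness such a disagreement, choose a shortest walk $\omega$. Say that $\omega$ goes from $\alpha$ into $\beta$ in $\mathcal H$, while $\alpha\perp_\mu\beta\mid C$ in $\mathcal G$. By this choice:

(∗) if $\mathcal H$ has a $C$-open walk from $u\notin C$ into $v$ that is shorter than $\omega$, then $u\leadsto_Cv$ in $\mathcal G$.

Put $D=\mathrm{cl}(C\cup\{\alpha,\beta\})$.

*Step 1: the graphs disagree given $D\setminus\{\alpha\}$.* Let $u$ be a non-collider on $\omega$. By (∗), $u\leadsto_C\beta$ in $\mathcal G$. We claim that $\mathcal G$ also has a $C$-open walk from $\alpha$ to $u$.

If the part of $\omega$ before $u$ is into $u$, this follows from (∗). Otherwise, trace $\omega$ backwards from $u$. It follows directed edges away from $u$ until it meets a node $z$ that is a collider or the starting point, and $u\leadsto_Cz$ in $\mathcal G$ by (∗). If $z$ is the starting point, reverse this walk in $\mathcal G$. If $z$ is a collider, then also $\alpha\leadsto_Cz$ in $\mathcal G$ by (∗), and we join the two walks at $z\in C$. This proves the claim.

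Now join the walk from $\alpha$ to $u$ with the walk from $u$ into $\beta$. Since $\alpha\perp_\mu\beta\mid C$ in $\mathcal G$, Lemma 1 forces $u\notin\mathrm{an}_{\mathcal G}(C\cup\{\alpha,\beta\})$, and so $u\notin D$. Hence $\omega$ is $(D\setminus\{\alpha\})$-open in $\mathcal H$. By Lemma 2(a), $\alpha\perp_\mu\beta\mid D\setminus\{\alpha\}$ in $\mathcal G$.

*Step 2: excess from colliders.* Let $c_1,\dots,c_p$ be the colliders of $\omega$ in order. They are distinct, since otherwise $\omega$ could be shortened. By (∗), $\alpha\leadsto_Cc_i$ in $\mathcal G$. The part of $\omega$ after $c_i$ shows that $c_i\leadsto_{C\setminus\{c_i\}}\beta$ in $\mathcal H$. The same then holds in $\mathcal G$, as this conditioning set has size $k-1$.

Lemma 4 gives a directed path $\pi_i$ in $\mathcal G$ from $c_i$ to some $y_i\in C\cup\{\beta\}$. It has no interior node in $C$, and $\alpha\perp_\mu y_i\mid C$ in $\mathcal G$. In particular, $y_i\notin\{c_1,\dots,c_p\}$. Define

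$$P_i=\{\alpha,y_i,c_1,\dots,c_i\}\quad(1\le i\le p),\qquad P_{p+1}=\{\alpha,\beta,c_1,\dots,c_p\}.$$

The set $C\cap\mathrm{an}_{\mathcal G}(P_{p+1})$ separates $\beta$ from $\alpha$ in $\mathcal G$, by Lemma 2(b), and leaves $\omega$ open in $\mathcal H$. It cannot have fewer than $k$ elements, so it equals $C$. We may therefore let $q\ge1$ be the least index with

$$C\subseteq\mathrm{an}_{\mathcal G}(P_q). \tag{2}$$

Fix $i<q$. The set $C\cap\mathrm{an}_{\mathcal G}(P_i)$ is a proper subset of $C$ containing $c_1,\dots,c_i$. By Lemma 2(b), it separates $y_i$ from $\alpha$ in $\mathcal G$. Let $Z$ be a minimal subset of it that still separates and contains $c_1,\dots,c_{i-1}$.

The part of $\omega$ before $c_i$ is $Z$-open, so $\alpha\leadsto_Zc_i$ in $\mathcal H$. As $|Z|<k$, the same holds in $\mathcal G$. If $c_i\notin Z$, appending $\pi_i$ would give $\alpha\leadsto_Zy_i$ in $\mathcal G$. Hence $c_i\in Z$, and Lemma 15 gives

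$$c_i\in\mathrm{cl}(\{\alpha,y_i,c_1,\dots,c_{i-1}\}).$$

Let $E=\{c_1,\dots,c_{q-1}\}$. The nodes $\alpha$ and $y_i$ lie in $D\setminus E$, so induction on $i$ gives $E\subseteq\mathrm{cl}(D\setminus E)$. Thus

$$e(D)\ge q-1. \tag{3}$$

*Step 3: excess from directed paths.* We may assume that $k>d+1$, since otherwise the required inequality is trivial. Let $F$ be the set of $u\in D$ such that $u\in\mathrm{cl}(\{a,a'\})$ for some $a,a'\in D\setminus\{u\}$.

Take $v\in C\setminus P_q$. By (2), $\mathcal G$ has a directed path $v=v_0\to v_1\to\cdots$ that ends in $P_q$. Let $i\ge1$ be the least index with $v_i\in F\cup P_q$. We claim that $v_i$ is inseparable from $v$ in $\mathcal G$.

If not, Lemma 3 and sparsity give a separating set with at most $d+1<k$ elements that does not contain $v$. Let $Z$ be a minimal separating subset of it. By Lemma 15, $Z\subseteq\mathrm{cl}(\{v,v_i\})\subseteq D$. As $Z$ blocks the directed path, it contains some $v_h$ with $0<h<i$. Then $v_h\in F$, contrary to the choice of $i$.

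Each node of $F\cup P_q$ is inseparable from at most $d$ other nodes, and $|P_q|\le q+2$. Therefore

$$k\le(d+1)(|F|+q+2). \tag{4}$$

Finally, fix a pair $a,a'$ as above for each $u\in F$, and order $D$ uniformly at random. Let $E'$ consist of the $u\in F$ that come after both nodes of their pair. Its expected size is at least $|F|/3$, and induction along the order gives $E'\subseteq\mathrm{cl}(D\setminus E')$. Hence $e(D)\ge|F|/3$. With (3) and (4), this yields $k/(d+1)\le4e(D)+3$. □

### 5.2 LEARNING ONE ORDER AT A TIME

Algorithm 1 determines the statements with $k$ conditioning nodes from those with fewer. For large $k$, it tests only closed sets of large excess and infers the remaining answers.

```
input : a faithful oracle, a degree bound d
output: a DMEG
initialize 𝒱 as the set of all d-sparse DMGs on V;
for k = 0, ..., n-1 do
    if k ≤ n/3 then
        test α ⊥ β | C for all α, β and all C with α ∉ C, |C| = k;
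    else
        foreach D that is closed w.r.t. 𝒱 and has 4e(D)+3 ≥ k/(d+1) do
            test α ⊥ β | D \ {α} for all α ∈ D and β ∈ V;
        end
    end
    choose H ∈ 𝒱 that agrees with the answers from this round;
    delete from 𝒱 every graph that disagrees with H on a statement
        with k conditioning nodes;
end
return the DMEG of any member of 𝒱
```

Algorithm 1: Learning from closed conditioning sets

**Theorem 17.** Let $d\ge1$. If the oracle is faithful to a $d$-sparse DMG, then Algorithm 1 returns its DMEG after at most $3n^3\,2^{\,n-n/(12(d+1))}$ tests.

*Proof.* We show by induction that, at the start of round $k$, the family $\mathcal V$ consists of the $d$-sparse DMGs that agree with the true graph on all statements with fewer than $k$ conditioning nodes. This holds for $k=0$. In round $k$, the true graph is a possible choice of $\mathcal H$. Any choice agrees with it on all statements with $k$ conditioning nodes, directly if $k\le n/3$ and by Proposition 16 otherwise. This proves the induction step. After the last round, every member of $\mathcal V$ is Markov equivalent to the true graph.

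The rounds with $k\le n/3$ use at most $n^2\sum_{k\le n/3}\binom nk\le n^22^{0.92n}$ tests in total, and $0.92\le1-1/(12(d+1))$. There are fewer than $2n/3$ further rounds. By Lemma 14, each uses at most $n^2\,2^{\,n-n/(12(d+1))+3/4}$ tests. Adding these bounds gives the result. □

Theorems 11 and 17 together prove Theorem 7. The proof of Theorem 17 uses only the bound on in-degrees in the separability graph, and the algorithm only tests single nodes against single nodes. The lower bounds remain valid if one test reveals every separation with a given conditioning set.

## 6 CONCLUSION AND DISCUSSION

For $d\ge11$, the worst-case number of oracle tests needed to learn a $d$-sparse DMG is $2^{\,n-\Theta(n/d)}$, up to polynomial factors. Knowing the separability graph does not change this. The edges left for the potential step can decide whether a process is a direct cause of another or no cause at all, and in the worst case a subexponential number of tests gives essentially no information about them.

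These are worst-case statements, so they are compatible with the small cost of omitting the potential step that Mogensen et al. (2018) observed on random five-node graphs. Algorithm 1 is economical in tests only, as it enumerates all $d$-sparse graphs. We have not determined the constant in the saving $\Theta(n/d)$ or the least degree at which exponentially many tests are needed. Our hard graphs contain directed cycles of length two, and we do not know whether the same bound holds when loops are the only directed cycles.

# SUPPLEMENTARY MATERIAL

We repeatedly use the fact that every node on a walk is an ancestor of a collider or of an endpoint of the walk.

## A PROOFS OF LEMMAS 1–4

*Proof of Lemma 1.* A $C$-open walk has the stated properties. Conversely, take a walk with these properties and the fewest colliders outside $\mathrm{an}(C)$. Suppose that $c$ is such a collider. Then all directed paths from $c$ avoid $C$.

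If $c\in\mathrm{an}(\alpha)$, replace the part of the walk before $c$ by the reverse of a directed path from $c$ to $\alpha$. Otherwise $c\in\mathrm{an}(\beta)$, and we replace the part after $c$ by a directed path from $c$ to $\beta$. The path may be trivial in either case. The new walk has the stated properties and fewer colliders outside $\mathrm{an}(C)$, a contradiction.

So all colliders are in $\mathrm{an}(C)$. At each collider outside $C$, insert a shortest directed path to $C$ followed by its reverse. The resulting walk is $C$-open. □

*Proof of Lemma 2.* For (a), a $C'$-open walk from $\alpha$ into $\beta$ would satisfy the condition of Lemma 1 for $C$. For (b), let $A=\mathrm{an}(Y\cup\{\alpha,\beta\})$. A $(C\cap A)$-open walk from $\alpha$ into $\beta$ lies within $A$. Its non-colliders are therefore outside $C$, and it is $C$-open. □

*Proof of Lemma 3.* Let $Z$ be the set of $z\in\mathrm{an}(\beta)$ that have a walk into $\beta$ on which all interior nodes are colliders in $\mathrm{an}(\beta)$. By Lemma 1, $\beta$ is inseparable from each $z\in Z$. In particular, $\alpha\notin Z$.

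Suppose that there is a $Z$-open walk from $\alpha$ into $\beta$. It lies within $\mathrm{an}(\beta)$. Let $z$ be its last non-collider, or its starting point if it has none. Then $z\notin Z$, but the part of the walk after $z$ shows that $z\in Z$. This is a contradiction. □

*Proof of Lemma 4.* The assumptions imply that $c\ne\beta$. Take a $(C\setminus\{c\})$-open walk from $c$ into $\beta$, and keep only the part from the last occurrence of $c$. This part is non-trivial and $C$-open. If its first edge had a head at $c$, we could join it to a $C$-open walk from $\alpha$ into $c$ and obtain $\alpha\leadsto_C\beta$.

The walk therefore begins $c\to z_1\to\dots\to z_h$, where $z_h$ is its first collider or, if it has none, its endpoint. Thus $z_h\in C\cup\{\beta\}$ and $z_1,\dots,z_{h-1}\notin C$. Each $z_i$ is entered with a head. If $\alpha\leadsto_Cz_i$, we could replace the part before $z_i$ by a $C$-open walk from $\alpha$ into $z_i$, and again obtain $\alpha\leadsto_C\beta$. Hence $\alpha\perp_\mu z_i\mid C$ for all $i$. Put $y=z_h$ and shorten the directed walk to a path. □

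## B PROOFS OF LEMMAS 8 AND 10

*Proof of Lemma 8.* The loop at $\gamma$ gives $\gamma\in R$. To see that $R$ is closed under a rule, take a $C$-open walk from $\gamma$ into $v$ and append the edge in the rule. For (R3), also append the loop $v'\to v'$. Lemma 1 then gives $v'\in R$.

Conversely, let $R'$ contain $\gamma$ and be closed under the rules. Consider a $C$-open walk from $\gamma$ into some node. We show by induction that all its nodes are in $R'$. Let the walk step from $v\in R'$ to $v'$.

If the edge has a tail at $v$, then $v\notin C$ and (R1) applies. Otherwise, tracing the walk backwards shows that $v$ is an ancestor of $\gamma$ or of a collider, so $v\in A$. If the edge is bidirected, (R2) applies. If it is $v\leftarrow v'$, then $v'$ is an interior node, because the walk ends with a head. It is then a non-collider, so $v'\notin C$ and (R3) applies. □

*Proof of Lemma 10.* Apply Lemma 8 with $C=\emptyset$. A node of $B_j$ has its ancestors in $B_j$, together with $\sigma$ if $j=1$. It therefore reaches only nodes of $B_j$ and the neighboring blocks, together with $\sigma$ if $j=1$. The node $\sigma$ reaches only $\{\sigma\}\cup B_1$. Hence all the graphs are $(3b-1)$-sparse.

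Next let $C^j=T_1\cup\dots\cup T_{j-1}$ for $1\le j\le m$. Given $C^j$, the rules take $\sigma$ along the $g$-chain to $g_j$, and then to all of $B_j$ by (R1). They produce nothing else, since the earlier cores are in $C^j$ and $B_j$ is disjoint from $\mathrm{an}(C^j\cup\{\sigma\})$. In each of the graphs, therefore,

$$\{\beta:\sigma\leadsto_{C^j}\beta\}=\{\sigma,g_1,\dots,g_{j-1}\}\cup B_j. \tag{5}$$

As $m\ge2$, every $r_i$ is separable from $\sigma$ in each of the graphs. By Proposition 9, the graphs agree on all other pairs. They thus have the same separability graph.

(a) Let $x_w=1$. The following statements hold in $\mathcal G_x$, and hence in $\mathcal H$:

$$\sigma\leadsto_{C_x}w,\qquad w\leadsto_{C_x\setminus\{w\}}r_j,\qquad \sigma\perp_\mu r_j\mid C_x .$$

By Lemma 4, $\mathcal H$ has an edge $w\to z$ with $\sigma\perp_\mu z\mid C_x$. By Proposition 9, $z=r_i$ for some $i$. By (5), $\sigma\leadsto_{C^j}w$ in $\mathcal H$, and $w\notin C^j$. Appending the edge gives $\sigma\leadsto_{C^j}r_i$, and (5) forces $i=j$.

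(b) Let $x_w=0$. In $\mathcal G_x$ we have $\sigma\perp_\mu r_j\mid C_x$. We also have $\sigma\leadsto_{C_x\cup\{w\}}r_j$, by the walk along the $g$-chain and the $l$-chain that ends in $l_j\leftrightarrow w\leftrightarrow r_j$. Both statements hold in $\mathcal H$ as well, so Lemma 2(a) gives $w\notin\mathrm{an}_{\mathcal H}(C_x)$. □
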